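\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\X}{{\bf X}}
\newcommand{\x}{{\bf x}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\C}{\mathcal C}
\newcommand{\HH}{\mathbb H}
\newcommand{\one}{{\bf 1}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\fin}{\hfill$\square$\medskip}
\begin{document}

\noindent ADDITIVE REGRESSION IN CONTINUOUS TIME: MINIMAX RATES FROM\\ ONE-DIMENSIONAL OCCUPATION TIMES

\vskip 5mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

Debbarh and Maillot estimated an additive regression function of a continuous time process with quadratic error $T^{-2k/(2k+1)}$ and uniform error $(\log T/T)^{k/(2k+1)}$. We show that these are the slowest members of a scale of rates governed by the occupation times of the individual coordinates. For diffusion covariates, in any dimension, the rates become $1/T$ and $(\log T/T)^{1/2}$, and the integrated quadratic error is $\mathcal O(1/T)$ even for components that are only bounded and measurable. The density of the covariates needs no smoothness, and the mixing condition does not involve the dimension. Matching lower bounds are proved for fixed covariate processes.

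\section{Introduction and motivations}

Two mechanisms can speed up multivariate nonparametric regression. The first is structural: an additive function of smoothness $k$ can be estimated at the univariate rate \cite{Stone}. The second belongs to continuous time, where irregular paths may give the parametric, or superoptimal, rate \cite{CL,Bosq,ShenSun}. For densities, the intermediate rates and the role of local time are studied in \cite{BB,BD}. The usual condition for the superoptimal rate asks that the supremum of the density of $(\X_0,\X_u)$ be integrable at $u=0$. For a nondegenerate diffusion in $\mathbb R^d$ this supremum is of order $u^{-d/2}$, so the condition fails for every $d\ge2$.

Debbarh and Maillot \cite{DM} used the first mechanism. By marginal integration \cite{LN}, they obtained the pointwise quadratic error $\mathcal O(T^{-2k/(2k+1)})$ and the almost sure uniform error $\mathcal O((\log T/T)^{k/(2k+1)})$. They assume that the density of the covariates has $k'>kd$ derivatives, that certain joint densities are bounded, and that the mixing coefficients are $\mathcal O(t^{-b})$ with $b>2d+10+(6+4d)/k$. Later work treats asymptotic normality \cite{DM2}, ergodic processes \cite{BoDi}, adaptation in discrete time \cite{CFM}, and unknown designs for independent data \cite{FGL}.

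We show that the two mechanisms can be combined. In an additive model it is enough that \emph{each coordinate, taken alone,} be irregular. We know of no earlier result of this kind for $d\ge2$. The difficulty is that the components are coupled through the occupation measures of pairs of coordinates. These are typically singular, and on a fine sieve the empirical Gram matrix need not be close to its expectation. We therefore give up marginal integration and use an estimator for which no such closeness is needed.

\medskip
Let $\Z_t=(\X_t,Y_t)$, $t\ge0$, be a measurable process in $\mathbb R^d\times\mathbb R$, observed on $[0,T]$. The $\Z_t$ have a common law, and $\X_t$ has a density $f$. We estimate on a compact box, which we rescale to $\C=[0,1]^d$. For a given measurable $\psi$, the model is
\[
m_\psi(\x)=E(\psi(Y_0)\mid \X_0=\x)=\sum_{l=1}^d m_l(x_l),\qquad \x\in\C,
\]
with $\int_0^1m_l=0$ for $l\ge2$. For an integer $N\ge1$ put $h=1/N$ and cut $[0,1]$ into intervals $I_1,\dots,I_N$ of length $h$. A \emph{cell} is a pair $(l,j)$, and its \emph{slab} is $\mathcal S=\{\x\in\C:x_l\in I_j\}$. For a time interval $B$, let
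\[
v_h(B)=\sup\ h^{-2}\,\Var\Big(\frac1{|B|}\int_B\varphi(\Z_s)\,ds\Big),
\]
the supremum being over all slabs $\mathcal S$ and all Borel $\varphi$ with $|\varphi(\x,y)|\le\one_{\mathcal S}(\x)$.

Let $\Lambda:(0,1]\to[1,\infty)$ be nonincreasing, with $h\Lambda(h)$ nondecreasing and $\Lambda(1)=1$. Then $1\le\Lambda(h)\le1/h$. We write $\alpha(t)$ and $\rho(t)$ for the strong mixing and maximal correlation coefficients between the past and the future of $\Z$ across a gap $t$. Our assumptions are the following.

\medskip\noindent
(C.1)\quad $|\psi|\le M$.

\smallskip\noindent
(C.2)\quad For some real $k>0$ and $r=\lceil k\rceil-1$, each $m_l$ is $r$ times differentiable, with $|m_l^{(r)}(x)-m_l^{(r)}(x')|\le L|x-x'|^{k-r}$.

\smallskip\noindent
(F.1)\quad $0<f_0\le f\le f_1<\infty$ on $\C$.

\smallskip\noindent
(A.1)\quad $\alpha(t)\le At^{-b}$ for $t\ge1$, where $b\ge1$ and $\gamma:=b-1/(2k)>0$.

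\smallskip\noindent
(V.1)\quad $n^{-1}\sum_{i=1}^nv_h([(i-1)t,it])\le A\Lambda(h)/t$ for all $t\ge1$, $n\ge1$ and $h=1/N$.

\medskip\noindent
For a stationary process, (V.1) reads $v_h([0,t])\le A\Lambda(h)/t$. It localizes one coordinate at a time. The next proposition gives three ways of checking it.

\begin{proposition}\label{prop}
Assume (F.1).

(a) Suppose that $\alpha(t)=\mathcal O(t^{-2})$ and that conditions (D.1)--(D.3) of \cite{DM} hold. That is, there is a Borel set $\Gamma$ with $|\Gamma\cap[0,T]^2|=\mathcal O(T)$ such that, for $(s,t)\notin\Gamma$, the pair $(\Z_s,\Z_t)$ has a density and
\[
\sup_{(s,t)\notin\Gamma}\ \sup_{\x,\x'\in\C}\iint\big|f_{\Z_s,\Z_t}(\x,y,\x',y')-f_{\Z_s}(\x,y)f_{\Z_t}(\x',y')\big|\,dy\,dy'<\infty .
\]
Then (V.1) holds with $\Lambda(h)=1/h$.

(b) Suppose that $\alpha(t)=\mathcal O(t^{-b})$ with $b>1$, and that $\X$ is a continuous It\^o process. Suppose that its drift and its diffusion matrix $\Sigma_t$ are bounded by a constant when $\X_t\in[-1,2]^d$, and that the diagonal entries of $\Sigma_t$ exceed a positive constant when $\X_t\in\C$. Then (V.1) holds with $\Lambda\equiv1$.

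(c) Suppose that $\Z$ is strictly stationary and $\sum_n\rho(n)<\infty$. Then (V.1) follows from
\[
{\rm(O.1)}\qquad E\Big(\int_0^1\one\{X_{u,l}\in I\}\,du\Big)^2\le A'|I|^2\Lambda(|I|)\quad\mbox{for all $l$ and all intervals $I\subset[0,1]$.}
\]
\end{proposition}

For $R\ge1$, let $h_*(R)$ be the unique solution of $h^{2k}=\Lambda(h)/R$, and define the rate
\[
\varepsilon(R)=h_*(R)^k,\qquad\mbox{so that}\qquad R^{-1/2}\le\varepsilon(R)\le R^{-k/(2k+1)}.
\]
The two extremes correspond to $\Lambda\equiv1$ and $\Lambda(h)=1/h$.

\medskip
We now construct the estimator. Let $\HH=(L^2[0,1])^d$, with norm $\|\cdot\|$, and put $\theta^+(\x)=\sum_l\theta_l(x_l)$ for $\theta\in\HH$. Let $\HH_h$ consist of the $\theta$ whose components are polynomials of degree at most $r$ on each $I_j$. For $a=(l,j,i)$ with $0\le i\le r$, let $e_a\in\HH_h$ have $l$-th component $p_i(Nx-j+1)\one_{I_j}(x)$ and other components zero. Here the $p_i$ are the orthonormal Legendre polynomials of $[0,1]$. Every $\theta\in\HH_h$ has the expansion
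\[
\theta=\sum_a\theta[a]e_a,\qquad\theta[a]=N\langle\theta,e_a\rangle,\qquad\|\theta\|^2=h\sum_a\theta[a]^2 .
\]
Put $\nu_B(\varphi)=|B|^{-1}\int_B\varphi(\Z_s)\one_\C(\X_s)\,ds$. Define $y_B\in\HH_h$ and symmetric operators $G_B,D_B,K_B$ on $\HH_h$ by
\begin{align*}
\langle y_B,\eta\rangle&=\nu_B(\psi\,\eta^+),&
\langle G_B\theta,\eta\rangle&=\nu_B(\theta^+\eta^+)+\sum_{l\ge2}\int\theta_l\int\eta_l,\\
\langle D_B\theta,\eta\rangle&=\sum_l\nu_B(\theta_l\eta_l),& K_B&=G_B-D_B .
\end{align*}
Let $\kappa=f_0/(2d)$ and $\tau=\kappa/2$. For a nonnegative operator $G$, let $[G]_\tau^{-1}$ be the inverse of the operator obtained by raising to $\tau$ all eigenvalues below $\tau$. Let ${\rm cl}(\theta)$ be obtained by clipping each $\theta[a]$ to $[-2M,2M]$. A pilot estimate on $B$, followed by one backfitting step on another interval $B'$, gives
\begin{equation}\label{steps}
\bar\theta_B=[G_B]_\tau^{-1}y_B,\qquad
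\hat\theta_{B,B'}={\rm cl}\Big([D_{B'}]_\tau^{-1}\big(y_{B'}-K_{B'}\,{\rm cl}(\bar\theta_B)\big)\Big).
\end{equation}
Finally, let $T_*$ be the largest power of $2$ not exceeding $T$. Given an integer $q$, put $J=2q-1$, $t=T_*/(4J)$ and $B_i=[(i-1)t,it]$, and set
\begin{equation}\label{est}
\hat\theta[a]=\mathop{\rm median}_{1\le i\le J}\ \hat\theta_{B_{4i-3},B_{4i-1}}[a],\qquad \widehat m_{\psi,T}=\hat\theta^+ .
\end{equation}
A series pilot followed by one backfitting step is an idea of \cite{HM,WY}. Medians over blocks of mixing data are used in \cite{LO,LT}.

Below, $C$ and $c$ denote positive constants that depend only on $d$, $r$ and the constants in the assumptions. Theorems \ref{th1}, \ref{th2} and \ref{th4} are stated for $T$ large enough.

\begin{theorem}\label{th1}
Assume (C.1), (C.2), (F.1), (A.1) and (V.1). Take $N=\lceil1/h_*(T_*)\rceil$ and $q=\max(2,\lceil1/\gamma\rceil)$. Then
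\[
\sup_{\x\in\C}E\big(\widehat m_{\psi,T}(\x)-m_\psi(\x)\big)^2\le C\,\varepsilon(T)^2 .
\]
\end{theorem}

\begin{theorem}\label{th2}
Under the same assumptions, take $N=\lceil1/h_*(T_*/\log T_*)\rceil$ and $q=\lceil(1+\frac1{2k})\log T_*\rceil$. Then
\[
\sup_{\x\in\C}|\widehat m_{\psi,T}(\x)-m_\psi(\x)|\le C\,\varepsilon(T/\log T)
\]
with probability at least $1-CT^{-1}-CT^{-\gamma}(\log T)^{b+1}$. Almost surely, the inequality holds for all sufficiently large real $T$.
\end{theorem}

By Proposition \ref{prop}(a), the rates of both theorems of \cite{DM} are attained with $b\ge2$ in place of $b>2d+10+(6+4d)/k$, and without even continuity of $f$. By Proposition \ref{prop}(b), for It\^o covariates with $b>\max(1,1/(2k))$ they improve to $1/T$ and $(\log T/T)^{1/2}$, whatever $d$. The tuning depends on $k$ and $\Lambda$, and we do not address adaptation. When $k>1/2$, which includes the range of \cite{DM}, $f_0$ need not be known (Remark \ref{rem}).

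For the integrated error, neither mixing nor smoothness is required. Let $\theta^m=(m_1,\dots,m_d)$, and let $\theta^\circ$ be its orthogonal projection on $\HH_h$.

\begin{theorem}\label{th3}
Assume only (C.1), (F.1) and (V.1), fix any degree $r\ge0$, and let $T\ge1$. For every $N\ge1$,
\[
E\int_\C\big(\bar\theta_{[0,T]}^{\,+}-m_\psi\big)^2\le C\Big(\|\theta^m-\theta^\circ\|^2+\frac{\Lambda(1/N)}T\Big).
\]
If $\Lambda\equiv1$, take $r=0$ and $N=2^i$. As $i\to\infty$, $\bar\theta_{[0,T]}^{\,+}$ converges almost surely in $L^2(\C)$ to an estimator $\overline m_{\psi,T}$, which has no bandwidth and satisfies
\[
E\int_\C(\overline m_{\psi,T}-m_\psi)^2\le C/T
\]
for all bounded measurable components $m_l$.
\end{theorem}

We turn to optimality. Let $\psi(y)=y$ on $[-M,M]$, and fix a strictly stationary measurable process $(\X_t)_{t\in\mathbb R}$, with mixing coefficients $\alpha_\X$ and $\rho_\X$. Let $\mathcal P(\X)$ be the class of strictly stationary laws of $(\X,Y)$ with this covariate process such that $|Y_t|\le M$, $m_\psi$ is additive and satisfies (C.2), and
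\[
\alpha(u+3)\le\alpha_\X(u),\qquad\rho(u+3)\le\rho_\X(u),\qquad u>0 .
\]
We use the following converse of (O.1).

\medskip\noindent
(O.2)\quad There is $c_0\in(0,1]$ such that, for all small $h$, almost surely on the event $\{\X_0\in\C,\ \frac14\le X_{0,1}\le\frac34\}$,
\[
E\Big[\min\Big(\int_0^1\one\{|X_{u,1}-X_{0,1}|\le h\}\,du,\ h^{1-k}\Lambda(h)\Big)\,\Big|\,\X_0\Big]\ge c_0\,h\Lambda(h).
\]
For $k\ge1$ the second entry of the minimum can be dropped.

\begin{theorem}\label{th4}
Let $\X$ satisfy (F.1). Suppose either that $\Lambda\equiv1$, or that (O.1) and (O.2) hold. For every $\x\in\C$ with $\frac14<x_1<\frac34$,
\begin{gather*}
\inf_{\check m}\sup_{\mathcal P(\X)}E\big(\check m(\x)-m_\psi(\x)\big)^2\ge c\,\varepsilon(T)^2,\\
\inf_{\check m}\sup_{\mathcal P(\X)}P\Big(\sup_\C|\check m-m_\psi|\ge c\,\varepsilon(T/\log T)\Big)\ge c,
\end{gather*}
where $\check m$ ranges over all estimators based on $(\Z_t)_{0\le t\le T}$ and on the law of $\X$.
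\end{theorem}

Let $b>\max(1,1/(2k))$. Suppose that $\X$ is as in Proposition \ref{prop}(b) with $\alpha_\X(u)=\mathcal O(u^{-b})$, or that it satisfies (O.1), (O.2) and $\rho_\X(u)=\mathcal O(u^{-b})$. Then Theorems \ref{th1} and \ref{th2} hold uniformly over $\mathcal P(\X)$. Their rates are therefore minimax for that particular covariate process, logarithms included.

Two families, checked in Section \ref{sec:ex}, illustrate the scale.
\begin{itemize}
\item[(i)] $\X$ is stationary Gaussian, $\X_0$ is nondegenerate, and $\alpha_\X(u)=\mathcal O(u^{-b})$. For each $l$, both $\Var(X_{u,l}-X_{0,l})$ and $\Var(X_{u,l}\mid\X_0)$ are of exact order $u^{2H}$ on $(0,1]$, with $0<H\le1$.
\item[(ii)] The coordinates of $\X$ are independent symmetric stable L\'evy processes of index $1/H$, $H\ge1/2$, taken modulo $1$ and started from the uniform law.
\end{itemize}
For both families the minimax rates are as follows.
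\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
&$\Lambda(h)$&quadratic error&uniform error\\\hline
$H<1$&$1$&$1/T$&$(\log T/T)^{1/2}$\\
$H=1$&$1+\log(1/h)$&$\log T/T$&$\log T/\sqrt T$\\
$H>1$&$h^{1/H-1}$&$T^{-2k/(2k+1-1/H)}$&$(\log T/T)^{k/(2k+1-1/H)}$
\end{tabular}
\end{center}
Each line is polynomially faster than the rates of \cite{DM}, which appear in the limit $H\to\infty$.

\section{Proofs}

We first bound the pilot in $L^2$, then pass to single coefficients, and finally take medians.

We use standard covariance inequalities \cite{Bradley}. If $\xi$ and $\xi'$ are measurable with respect to two $\sigma$-fields with mixing coefficient $\alpha$, then $|\Cov(\xi,\xi')|\le8\alpha^{1-2/p}\|\xi\|_p\|\xi'\|_p$ for $2<p\le\infty$. If both take values in $[0,1]$, then $|\Cov(\xi,\xi')|\le\alpha$. For bounded variables in a separable Hilbert space, Dehling and Philipp \cite[Lemma 2.2]{DP} give
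\begin{equation}\label{DP}
|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\le15\,\alpha\,\|\xi\|_\infty\|\xi'\|_\infty .
\end{equation}

Let $\nu,y,G,D,K$ be the expectations of $\nu_B,y_B,G_B,D_B,K_B$. They do not depend on $B$. For $\theta\in\HH_h$, let $\|\theta\|_*$ be the maximum over cells of the Euclidean norm of the $r+1$ coefficients of the cell. Then
\[
\|\theta\|\le\sqrt d\,\|\theta\|_*,\qquad\sup_\C|\theta^+|\le C\|\theta\|_* .
\]
Integrating $m_\psi$ over the other variables shows that $|m_l|\le2M$, whence $\|\theta^\circ\|_*\le2M$. In particular, clipping brings every coefficient closer to that of $\theta^\circ$. Under (C.2), Taylor's formula gives $\sup|m_l-\theta_l^\circ|\le Ch^k$.

For a bounded function $g(\x,y)$, define $\zeta_B(g)\in\HH_h$ by $\langle\zeta_B(g),\eta\rangle=(\nu_B-\nu)(g\eta^+)$. Since $e_a^+$ is bounded and lives on one slab, the definition of $v_h$ yields
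\begin{equation}\label{zeta}
E\,\zeta_B(g)[a]^2\le C\|g\|_\infty^2v_h(B),\qquad E\|\zeta_B(g)\|^2\le C\|g\|_\infty^2v_h(B),
\end{equation}
where the supremum of $g$ is taken over $\x\in\C$. Note that $(G_B-G)\theta=\zeta_B(\theta^+)$. Since $\int\theta_l^\circ=0$ for $l\ge2$, we also have
\begin{equation}\label{res}
y_B-G_B\theta^\circ=\zeta_B(\psi-\theta^{\circ+})+\beta,\qquad\langle\beta,\eta\rangle=\int_\C(m_\psi-\theta^{\circ+})\,\eta^+f .
\end{equation}
By (F.1), $\|\beta\|\le C\|\theta^m-\theta^\circ\|$. Under (C.2), $\|\beta\|_*\le Ch^k$.

\begin{lemma}\label{lem1}
Under (F.1), $G\ge\kappa$, and $D$ is block diagonal over the cells with $D\ge f_0$. Moreover, for all $\theta\in\HH_h$ and $n\ge1$,
\[
\|K\theta\|_*\le C\|\theta\|,\qquad\|G^{-n}\theta\|_*\le C\kappa^{-n}\|\theta\|_* .
\]
\end{lemma}
{\it Proof:} Put $s_l=\int\theta_l$. Since $f_0\le1$,
\[
\langle G\theta,\theta\rangle\ge f_0\Big[\sum_l\int(\theta_l-s_l)^2+\Big(\sum_ls_l\Big)^2+\sum_{l\ge2}s_l^2\Big].
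\]
By the Cauchy--Schwarz inequality, $s_1^2\le d[(\sum_ls_l)^2+\sum_{l\ge2}s_l^2]$. Hence $G\ge f_0/(d+1)\ge\kappa$. The statement on $D$ is immediate. For $a=(l,j,i)$, the bounds $f\le f_1$ and $\int_\C|e_a^+|\le h$ give
\[
|(K\theta)[a]|\le f_1\sum_{l'\ne l}\int|\theta_{l'}|+|s_l|\le C\|\theta\| .
\]
Let $\eta_n=G^{-n}\theta$. Then $D\eta_n=\eta_{n-1}-K\eta_n$ and $\|\eta_n\|\le\kappa^{-n}\|\theta\|$. As $\kappa/f_0\le1/2$, it follows that
\[
\kappa^n\|\eta_n\|_*\le\tfrac12\kappa^{n-1}\|\eta_{n-1}\|_*+C\|\theta\|_* ,
\]
and we conclude by induction.\fin

The next lemma is the key step. It holds for every $N$, even when $G_B$ is singular. The point is that the eigenvectors of $G_B$ with small eigenvalues are almost orthogonal to any \emph{fixed} bounded vector. The argument is a single-vector version of the $\sin\Theta$ argument of Davis and Kahan \cite{DK}.

\begin{lemma}\label{lem2}
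Under (C.1) and (F.1),
\[
E\|\bar\theta_B-\theta^\circ\|^2\le C\big(\|\theta^m-\theta^\circ\|^2+v_h(B)\big).
\]
\end{lemma}
{\it Proof:} Let $Q$ be the spectral projection of $G_B$ on $[0,\tau]$. We have
\[
\bar\theta_B-\theta^\circ=[G_B]_\tau^{-1}(y_B-G_B\theta^\circ)-(I-G_B/\tau)Q\theta^\circ .
\]
The first term has norm at most $\tau^{-1}\|y_B-G_B\theta^\circ\|$, which is controlled by (\ref{zeta}) and (\ref{res}). The second has norm at most $\|Q\theta^\circ\|$.

Consider the deterministic vectors $\eta_n=G^{-n}\theta^\circ$. Since $Q$ commutes with $G_B$,
\[
Q\eta_{n-1}=G_BQ\eta_n+Q(G-G_B)\eta_n,\qquad\mbox{so}\qquad\|Q\eta_{n-1}\|\le\tau\|Q\eta_n\|+\|\zeta_B(\eta_n^+)\| .
\]
Now $\tau^n\|\eta_n\|\le2^{-n}\|\theta^\circ\|\to0$, so iteration gives
\[
\|Q\theta^\circ\|\le\sum_{n\ge1}\tau^{n-1}\|\zeta_B(\eta_n^+)\| .
\]
By Minkowski's inequality, (\ref{zeta}) and Lemma \ref{lem1},
\[
\big(E\|Q\theta^\circ\|^2\big)^{1/2}\le C\sum_{n\ge1}\tau^{n-1}\kappa^{-n}v_h(B)^{1/2}\le Cv_h(B)^{1/2}.
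\]
\fin

\begin{lemma}\label{lem3}
Assume (C.1), (C.2), (F.1) and (A.1). Let $B$ and $B'$ be separated by a gap $t\ge1$. For every $a$ and every $u>0$,
\[
P\big(|\hat\theta_{B,B'}[a]-\theta^\circ[a]|>u\big)\le C\,\frac{h^{2k}+v_h(B)+v_h(B')}{u^2}+CNt^{-b}.
\]
\end{lemma}
{\it Proof:} The probability vanishes for $u>4M$, so let $u\le4M$. Write $v=v_h(B)$, $v'=v_h(B')$ and $\delta={\rm cl}(\bar\theta_B)-\theta^\circ$. Then $\|\delta\|_*\le C$, and Lemma \ref{lem2} gives $E\|\delta\|^2\le C(h^{2k}+v)$.

Consider the cell $(l,j)$ of $a$. The entries of the corresponding block of $D_{B'}-D$ are of the form $\zeta_{B'}(e_{a'}^+)[a'']$. By (\ref{zeta}), the block of $D_{B'}$ is at least $f_0/2\ge\tau$, except on an event of probability at most $Cv'\le Cv'/u^2$. Outside this event, the error on the cell before clipping is the inverse of that block applied to
\begin{equation}\label{three}
y_{B'}-K_{B'}(\theta^\circ+\delta)-D_{B'}\theta^\circ=(y_{B'}-G_{B'}\theta^\circ)-K\delta-(K_{B'}-K)\delta .
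\end{equation}
By (\ref{zeta}), (\ref{res}) and Lemma \ref{lem1}, each coefficient of the first two terms has second moment at most $C(h^{2k}+v+v')$. Markov's inequality takes care of these terms.

It remains to treat the $r+1$ coefficients of the third term on the cell. Such a coefficient, of index $a'$, equals $\langle U,\delta\rangle$ with $U=N(K_{B'}-K)e_{a'}$. For deterministic $\eta\in\HH_h$ we have $\langle U,\eta\rangle=\zeta_{B'}(\sum_{l'\ne l}\eta_{l'})[a']$, and so
\begin{equation}\label{weak}
E\langle U,\eta\rangle^2\le Cv'\|\eta\|_*^2 .
\end{equation}
Apply this to $\eta=\sum_{a''}\sigma_{a''}e_{a''}$ and average over independent uniform signs $\sigma_{a''}$. The result is $hE\|U\|^2\le Cv'$. Hence $U'=U\one\{\|U\|^2\le v't^b\}$ satisfies $P(U'\ne U)\le CNt^{-b}$. (If $v'=0$, then $U=0$ almost surely.)

Let $\delta'$ be a copy of $\delta$ independent of $U$. We apply (\ref{DP}) to $U'\otimes U'$ and $\delta\otimes\delta$, whose Hilbert--Schmidt norms are at most $v't^b$ and $C$. Together with (\ref{weak}) and (A.1), this gives
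\[
E\langle U',\delta\rangle^2\le E\langle U',\delta'\rangle^2+C\alpha(t)\,v't^b\le E\langle U,\delta'\rangle^2+Cv'\le Cv' .
\]
Markov's inequality completes the proof.\fin

\begin{lemma}\label{lem4}
Let $E_1,\dots,E_J$, with $J=2q-1$, be events determined by $\Z$ on successive time intervals separated by gaps at least $t$. Let $\bar p=J^{-1}\sum_iP(E_i)$. Then
\[
P\Big(\sum_i\one_{E_i}\ge q\Big)\le(2e\bar p)^q+J\alpha(t).
\]
\end{lemma}
{\it Proof:} Replace the indicators one at a time, starting from the last, by independent Bernoulli variables with the same means. Replacing the $i$-th changes the probability by $\Cov\big(\one_{E_i},g(\sum_{j<i}\one_{E_j})\big)$. Here $g(s)\in[0,1]$ is the probability that the variables already replaced sum to $q-1-s$. Each change is thus at most $\alpha(t)$ in absolute value. For independent variables the probability is at most $(J\bar p)^q/q!\le(2e\bar p)^q$.\fin

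We now combine the lemmas. Let $R$ be $T_*$ in Theorem \ref{th1} and $T_*/\log T_*$ in Theorem \ref{th2}. In both cases
\[
t\ge cR,\qquad h_*(R)/2\le h\le h_*(R),\qquad N\le2R^{1/(2k)},\qquad\Lambda(h)\le2\Lambda(h_*(R)).
\]
So $h^{2k}+\Lambda(h)/t\le C\varepsilon(R)^2$. If a median of $J$ numbers is at distance more than $u$ from a point, then at least $q$ of the numbers are. By (V.1) and Lemmas \ref{lem3} and \ref{lem4},
\begin{equation}\label{tail}
P\big(|\hat\theta[a]-\theta^\circ[a]|>u\big)\le\Big(C\frac{\varepsilon(R)^2}{u^2}+CR^{-\gamma}\Big)^q+CJR^{-b}.
\end{equation}
The function $\varepsilon$ is nonincreasing, and $R\varepsilon(R)^2=\Lambda(h_*(R))$ is nondecreasing. Replacing $T_*$ by $T$ in the rates therefore costs at most a factor $\sqrt2$.

\subsection{Proof of Theorem \ref{th1}}

Here $q\ge2$ is fixed, $q\gamma\ge1$ and $b\ge1$. The right side of (\ref{tail}) is thus at most $C(\varepsilon(R)/u)^{2q}+C/R$. Since the error is at most $4M$ and $\varepsilon(R)^2\ge1/R$,
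\[
E(\hat\theta[a]-\theta^\circ[a])^2\le\varepsilon(R)^2+C\int_{\varepsilon(R)}^\infty u\,(\varepsilon(R)/u)^{2q}\,du+\frac CR\le C\varepsilon(R)^2 .
\]
The value of $(\hat\theta-\theta^\circ)^+$ at $\x$ is a combination of $d(r+1)$ coefficients with bounded weights, and $|\theta^{\circ+}-m_\psi|\le Ch^k\le C\varepsilon(R)$. The theorem follows.\fin

\subsection{Proof of Theorem \ref{th2}}

Take $u=C_1\varepsilon(R)$, with $C_1$ so large that the bracket in (\ref{tail}) is at most $e^{-1}$ for large $T$. Summing over the $d(r+1)N$ coefficients gives
\[
P\Big(\max_a|\hat\theta[a]-\theta^\circ[a]|>C_1\varepsilon(R)\Big)\le CN(e^{-q}+JR^{-b})\le CT_*^{-1}+CT_*^{-\gamma}(\log T_*)^{b+1}.
\]
On the complementary event, $\sup_\C|\widehat m_{\psi,T}-m_\psi|\le C\varepsilon(R)$. The estimator depends on $T$ only through $T_*$, and the bound is summable over powers of $2$. The Borel--Cantelli lemma gives the almost sure statement.\fin

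\begin{remark}\label{rem}\rm
Let $k>1/2$. Then $[\,\cdot\,]_\tau^{-1}$ may be replaced in (\ref{steps}) by the Moore--Penrose inverse, so that $f_0$ is not used. Indeed, (\ref{zeta}) and the random signs of Lemma \ref{lem3} give $E\|G_B-G\|_{\rm HS}^2\le CNv_h(B)$. Hence the two versions of $\hat\theta_{B,B'}[a]$ coincide except with probability $CNv_h(B)+Cv_h(B')$. By (V.1), this adds at most
\[
CN\Lambda(h)/t\le Ch^{2k-1}\le CR^{-(2k-1)/(2k+1)}
\]
to the bracket in (\ref{tail}). Both proofs go through, with $\gamma$ replaced by $\min(\gamma,\frac{2k-1}{2k+1})$ in the choice of $q$ in Theorem \ref{th1}.
\end{remark}

\subsection{Proof of Theorem \ref{th3}}

The first statement follows from Lemma \ref{lem2}, from (V.1) with $n=1$, and from $\int_\C(\theta^+)^2\le d\|\theta\|^2$.

For the second, let $B=[0,T]$ and $h=2^{-i}$, and mark the dependence on $h$ by a superscript. The spaces $\HH_h$ increase, and their union is dense in $\HH$. Let $\Pi_h$ be the orthogonal projection on $\HH_h$. We have $y_B^h=\Pi_hy_B^{h/2}$, so $\|y_B^h\|$ is nondecreasing in $i$. By (\ref{zeta}) and (V.1) with $\Lambda\equiv1$, $\sup_hE\|y_B^h\|^2<\infty$. Hence the norms are almost surely bounded, and $y_B^h$ converges almost surely in $\HH$.

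Next, put $\mathcal R_h=(I+G_B^h)^{-1}\Pi_h$. For $z\in\HH$,
\[
\langle\mathcal R_hz,z\rangle=\sup_{\eta\in\HH_h}\Big\{2\langle z,\eta\rangle-\|\eta\|^2-\nu_B\big((\eta^+)^2\big)-\sum_{l\ge2}\Big(\int\eta_l\Big)^2\Big\}.
\]
The self-adjoint operators $\mathcal R_h$ thus increase with $i$ and lie between $0$ and $I$, so they converge strongly. The function $F(s)=s/\max(1-s,\tau s)$ is continuous on $[0,1]$, so $F(\mathcal R_h)$ also converges strongly, with norms at most $1/\tau$. Since $\bar\theta_B^h=F(\mathcal R_h)y_B^h$, the pilots converge almost surely in $\HH$. Finally $\|\theta^m-\Pi_h\theta^m\|\to0$, and Fatou's lemma applied to the first statement gives the bound $C/T$.\fin

\subsection{Proof of Proposition \ref{prop}}

(a) As in \cite{DM}, we split the covariances at lag $1/h$. Let $|\varphi|\le\one_{\mathcal S}$. The quantity $|\Cov(\varphi(\Z_s),\varphi(\Z_{s'}))|$ is at most $f_1h$ everywhere, and at most $C\min(h^2,|s-s'|^{-2})$ off $\Gamma$. Also $\int_0^\infty\min(h^2,u^{-2})\,du=2h$. Therefore, with $B_i=[(i-1)t,it]$,
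\[
h^2t^2\sum_{i=1}^nv_h(B_i)\le f_1h\,|\Gamma\cap[0,nt]^2|+Cnth\le Cnth ,
\]
which is (V.1) with $\Lambda(h)=1/h$.

(b) Let $\mathcal S$ be the slab of $(l,j)$. Choose a continuous $w$ with $\one_{I_j}\le w\le1$, supported in the interval of length $3h$ concentric with $I_j$. Choose a smooth $\chi\ge0$, equal to $1$ on $\C$ and supported in $[-1,2]^d$. Put
\[
g(\x)=\chi(\x)\int(x_l-z)_+\,w(z)\,dz .
\]
Then $g$ and its first and second partial derivatives are $\mathcal O(h)$, except that $\partial_l^2g=\chi(\x)w(x_l)+\mathcal O(h)$. By It\^o's formula, the drift of $g(\X_u)$ is at least $c\one_{\mathcal S}(\X_u)-Ch$, and its martingale part is square integrable. So, in the underlying filtration,
\[
E\Big[\int_s^{s+1}\one_{\mathcal S}(\X_u)\,du\,\Big|\,\mathcal F_s\Big]\le Ch\qquad\mbox{for every }s .
\]
Write the $p$-th power of this integral as $p!$ times an integral over ordered times, and condition successively (Khasminskii's argument). This bounds its $p$-th moment by $p!(Ch)^p$.

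Fix an integer $p>2$ with $b(1-2/p)>1$. Cut an interval $B$ of length $t\ge1$ into unit intervals and a remainder. The integrals of $\varphi(\Z_s)$ over the pieces have $L^p$ norms at most $Ch$. Hence
\[
\Var\int_B\varphi(\Z_s)\,ds\le Cth^2\Big(1+\sum_{n\ge1}\alpha(n)^{1-2/p}\Big)\le Cth^2 .
\]

(c) With the same cutting, (O.1) bounds the second moment of each piece by $A'h^2\Lambda(h)$. The variance is then at most $Cth^2\Lambda(h)(1+\sum_n\rho(n))$.\fin

\subsection{Proof of Theorem \ref{th4}}

The responses we construct carry one random sign for each region visited during a unit time window. Let $R=T$ for the first bound and $R=T/\log T$ for the second, and let $h=h_*(R)$. Take disjoint open intervals $I_1,\dots,I_n\subset[\frac14,\frac34]$ of length $h$. Let $I_j'$ be the closed interval of length $3h$ concentric with $I_j$. Let $w_j$ be the rescaling to $I_j$ of a fixed $C^\infty$ function $w$, supported in $(0,1)$, with $0\le w\le1$ and $w(1/2)=1$.

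If $\Lambda\equiv1$, put $\Delta_j(s)=1$ and $c_0=1$. Otherwise put
\[
\Delta_j(s)=\frac1{h\Lambda(h)}\min\Big(\int_s^{s+2}\one\{X_{u,1}\in I_j'\}\,du,\ h^{1-k}\Lambda(h)\Big).
\]
In both cases, using (O.1) in the second,
\begin{equation}\label{Delta}
0\le h^k\Delta_j(s)\le1,\qquad E\Delta_j(s)^2\le C/\Lambda(h).
\end{equation}
Let $\omega_j(\x)=E[\int_{-1}^0\Delta_j(s)\,ds\mid\X_0=\x]$. For $s\in[-1,0]$ we have $[0,1]\subset[s,s+2]$. By (O.2), we may thus choose a version with $\omega_j(\x)\ge c_0$ for all $\x\in\C$ with $x_1\in I_j$.

Let $\mathcal N$ be a unit rate Poisson process on $\mathbb R$, independent of $\X$. Call $s\in\mathcal N$ \emph{active} if $(s,s+1]$ contains no point of $\mathcal N$. The windows $[s,s+1)$ of active points are disjoint. Attach to each $s\in\mathcal N$ signs $\xi_{s,1},\dots,\xi_{s,n}\in\{-1,1\}$, all conditionally independent given $(\X,\mathcal N)$. Under $P_0$ all signs are fair. Under $P_j$, the sign $\xi_{s,j}$ has conditional mean $\lambda h^k\Delta_j(s)$ and the others are fair. Here $\lambda\in(0,1)$ is a small constant. The signs can be generated from independent uniform marks on $\mathcal N$. Define
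\[
Y_t=Mc_0\,\xi_{s,j}\,\frac{w_j(X_{t,1})}{\omega_j(\X_t)}\qquad\mbox{if $s$ is active, $t\in[s,s+1)$, $\X_t\in\C$ and $X_{t,1}\in I_j$,}
\]
and $Y_t=0$ otherwise. The process $(\X,Y)$ is strictly stationary, and $|Y_t|\le M$.

Under $P_0$, $m_\psi=0$. The active points have intensity $e^{-1}$, so under $P_j$, on the event $\{\X_0\in\C,\ X_{0,1}\in I_j\}$,
\[
E(Y_0\mid\X)=Mc_0\frac{w_j(X_{0,1})}{\omega_j(\X_0)}\,e^{-1}\lambda h^k\int_{-1}^0\Delta_j(s)\,ds ,
\]
and $E(Y_0\mid\X)=0$ elsewhere. Conditioning on $\X_0$ gives
\[
m_\psi(\x)=e^{-1}Mc_0\lambda h^kw_j(x_1),\qquad\x\in\C .
\]
This function is additive, and it satisfies (C.2) when $\lambda$ is small.

The variable $\Z_t$ depends only on $\X$ on $[t-1,t+2]$ and on the marked Poisson process on $[t-1,t+1]$. Let $F$ and $F'$ be functions of the past and of the future of $\Z$ across a gap $u+3$. They are conditionally independent given $\X$, so
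\[
\Cov(F,F')=\Cov\big(E(F\mid\X),E(F'\mid\X)\big).
\]
The two conditional expectations depend on parts of $\X$ separated by a gap $u$. Hence $\alpha(u+3)\le\alpha_\X(u)$ and $\rho(u+3)\le\rho_\X(u)$, and every $P_j$ belongs to $\mathcal P(\X)$.

Under all the hypotheses, the observation is the same function of $\X$, $\mathcal N$ and the signs attached to points of $[-1,T]$. The Kullback divergence of a sign with mean $\mu$ from a fair sign is at most $\mu^2$. By (\ref{Delta}), the laws of the observation satisfy
\[
{\rm KL}(P_j,P_0)\le(T+1)\lambda^2h^{2k}E\Delta_j(0)^2\le C\lambda^2T/R .
\]

For the first bound, take $n=1$ and centre $I_1$ at $x_1$. The divergence is bounded, and the two values of $m_\psi(\x)$ differ by $c\,\varepsilon(T)$. The two-point bound \cite[Theorem 2.2]{Tsy} gives the claim.

For the second, take $n=\lfloor1/(2h)\rfloor$. Since $h\le R^{-1/(2k+1)}$, we have $\log n\ge c\log T$. For small $\lambda$, all the divergences are therefore at most $\frac1{10}\log n$. The $n+1$ regression functions are at mutual uniform distance at least $c\,\varepsilon(R)$. By \cite[Theorem 2.5]{Tsy}, under these two conditions every estimator errs by at least half that distance, under one of the hypotheses, with probability bounded away from zero.\fin

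\subsection{Verification of the examples}\label{sec:ex}

Both families satisfy (F.1) and have bounded marginal densities. In (i), $\rho_\X\le2\pi\alpha_\X$ by the theorem of Kolmogorov and Rozanov \cite{Bradley}. In (ii), $\X$ is Markov and its semigroup is diagonal in the Fourier basis, so $\rho_\X$ decays exponentially. In both cases, for $0<u\le1$,
\begin{gather}
P(X_{u,l}\in I\mid\X_0)\le C\min(1,|I|u^{-H}),\label{up}\\
P(|X_{u,1}-X_{0,1}|\le h\mid\X_0)\ge c\min(1,hu^{-H}),\label{low}
\end{gather}
the second on the event appearing in (O.2) and for $h<1/4$. Indeed, in (i) the increment is conditionally Gaussian, with standard deviation of exact order $u^H$, and with mean $\mathcal O(u^H)$ when $\X_0\in\C$. In (ii), the transition density of a coordinate is at most $\sum_{n\in\mathbb Z}\exp(-cu|n|^{1/H})\le Cu^{-H}$, and (\ref{low}) follows from self-similarity.

By (\ref{up}), the left side of (O.1) with $|I|=h$ is at most
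\[
Ch\int_0^1\min(1,hu^{-H})\,du\le Ch^2\Lambda(h),
\]
with $\Lambda$ as in the table. When $H<1$, (O.2) is not needed. When $H\ge1$, the minimum in (O.2) is at least the occupation time up to $u_0=\min(1,h^{1-k}\Lambda(h))$. By (\ref{low}), its conditional expectation is at least $c\int_0^{u_0}\min(1,hu^{-H})\,du$. For $H>1$ we have $u_0\ge h^{1/H}$, and the integral is at least $h^{1/H}=h\Lambda(h)$. For $H=1$ we have $u_0\ge h^{(1-k)_+}$, and the integral is at least $\min(k,1)\,h\Lambda(h)$. Solving $h^{2k}=\Lambda(h)/R$ gives the rates in the table.\fin

\end{document}
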